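# Zero padding and the sample complexity of convolutional detectors for time series windows

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines, up to logarithmic factors, how many labelled windows of length $T$ a convolutional neural network (CNN) needs in order to compete with classical detectors. Xu and Fryzlewicz (2026) proved an oracle inequality for a CNN class whose VC dimension is at least of order $T^2\log T$. We show that a CNN with zero padding and $O(\log T)$ parameters contains the same comparators, at any accuracy polynomial in $1/T$. Its VC dimension is $O(\log^2T)$, so empirical risk minimisation on $N$ windows has excess risk $O(\log T/\sqrt N)$. The guarantee extends to all Boolean combinations of seven classical rules, without clipping the input. For the original family of unpadded networks we obtain excess risk $O(\sqrt{T/N}\log T)$, and we prove that no architecture in that family improves on $\sqrt{T/N}$.

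## 1 Introduction

Unusual behaviour in a time series window is traditionally detected by comparing a statistic with a threshold. Maximum drawdown (Magdon-Ismail et al., 2004), realised volatility (Andersen et al., 2003), slope contrasts (Fearnhead et al., 2019) and autoregressive statistics (Phillips et al., 2015) each respond to one kind of departure. When labelled windows are available, a neural network can be trained instead. The network class should then be large enough to reproduce the classical rules and small enough to be learnt from the data.

Li et al. (2024) gave a guarantee of this kind for the CUSUM rule and fully connected networks. Their bound on the VC dimension has order $T^2\log T$, or $T\log^2T$ for a thinned statistic. Xu and Fryzlewicz (2026), abbreviated XF below, introduced one CNN family for six statistics. Their Theorem 9 places slope, volatility and autoregressive comparators in a common class. With probability at least $1-\delta$, its empirical risk minimiser satisfies

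$$
\operatorname{err}(\widehat h)\le\min_{G\in\{S,V,AR\}}\operatorname{err}(\overline h_G)+2\sqrt{\frac{8d\log(2eN/d)+8\log(4/\delta)}{N}},\tag{1.1}
$$

where $d\le N$ is the VC dimension. XF do not evaluate $d$. Their class has $2(T-4)$ free filters of length $T$, which forces $d\gtrsim T^2\log T$ (Remark 2). We ask how far a better architecture can reduce this cost.

The answer depends on zero padding, which the definition in XF excludes. Islam et al. (2020) and Kayhan and van Gemert (2020) showed experimentally that boundary effects reveal absolute position to a CNN, and Han et al. (2023) studied the role of padding in feature extraction and consistency. We are not aware of an earlier result in which padding reduces the cost of learning a classical detector from linear to polylogarithmic in $T$.

The paper makes three contributions. First, we represent the slope change rule exactly on $\mathbb R^T$ with $O(\log T)$ parameters, and the drawup and drawdown rules with $O(1)$ parameters. The constructions in XF use order $T^2$ for each. Second, we replace $d\log(2eN/d)$ in (1.1) by $O(\log^2T)$ with padding and by $O(T\log^2T)$ without it. Third, we prove a lower bound for every unpadded architecture, whatever its depths, kernels, pooling operations and head.

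The table summarises the results when the clipping radius and inverse accuracy are polynomial in $T$. Lower bounds on risk are capped at a constant.

| Architecture | VC dimension | Worst-case excess risk |
|---|---|---|
| XF, Theorem 9 | $\gtrsim T^2\log T$ | $\gtrsim T\sqrt{\log T/N}$ |
| Padded, Theorem 3 | $\lesssim\log^2T$ | $\lesssim\log T/\sqrt N$ |
| Unpadded, Theorem 4 | $\lesssim T\log^2T$ | $\lesssim\sqrt{T/N}\,\log T$ |
| Any unpadded, Theorem 5 | $\gtrsim T$ if it contains the slope rule | $\gtrsim\sqrt{T/N}$ |

Section 2 defines the statistics and networks, Section 3 states the results, and Section 4 discusses what remains open. The Supplementary Material contains all proofs.

## 2 Methodology

Throughout, $T\ge5$ and $\sigma(x)=\max\{x,0\}$. The notation $O(\cdot)$, $\lesssim$ and $\gtrsim$ hides absolute constants, and $c_\star$ is an absolute constant.

### 2.1 Classical statistics and their classifiers

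Let $\boldsymbol X\in\mathbb R^T$ be a window with label $Y\in\{0,1\}$, and write $\operatorname{err}(h)=\mathbb P\{h(\boldsymbol X)\ne Y\}$. Put $r_t=X_{t+1}-X_t$, $F_t=\sum_{s\le t}X_s$ and $\bar F_t=\sum_{s>t}X_s$. The range, drawup, drawdown, realised volatility and autoregressive statistics are

$$
\mathcal R=\max_tX_t-\min_tX_t,\qquad D^\pm=\max_{s<t}\pm(X_t-X_s),\qquad V=\sum_{t<T}r_t^2,\qquad S_{AR}=\sum_{t<T}X_tr_t .
$$

For the slope change statistic, let $\mathcal I=\{3,\dots,T-2\}$, $\omega(n)=(n^3-n)/12$ and

$$
U_t=\sum_{s\le t}\Big(s-\frac{t+1}2\Big)X_s,\qquad \bar U_t=\sum_{s>t}\Big(s-\frac{T+t+1}2\Big)X_s .
$$

The least squares slopes on the two sides of $\tau\in\mathcal I$ differ by $C_\tau=U_\tau/\omega(\tau)-\bar U_\tau/\omega(T-\tau)$, and $S=\max_{\tau\in\mathcal I}|C_\tau|$. To these six statistics of XF we add the CUSUM statistic

$$
\mathcal C=\max_{t<T}\frac{|(T-t)F_t-t\bar F_t|}{\sqrt{Tt(T-t)}} .
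$$

A statistic $G$ and a threshold $\lambda>0$ define the rule $h_{G,\lambda}=\mathbb I\{G>\lambda\}$.

### 2.2 Unpadded and padded CNN classifiers

An *unpadded architecture* is one allowed by Definition 1 of XF. It has $B$ parallel branches, and branch $b$ applies $L_b\ge1$ blocks to the input. Block $l$ performs three operations:

1. a convolution with stride one, biases and $C_{b,l}$ output channels, where $C_{b,0}=1$;
2. the activation $\sigma$;
3. a pooling operation common to all channels, which is the identity or a maximum or average with any window and stride.

An affine layer with kernel size one then gives $m_b$ local output channels. The maximum and the sum over time of each such channel enter a fully connected ReLU head. Its hidden layers, if any, have width at least two, so every head can compute every affine function. The head returns a score $f$, and the classifier is $\mathbb I\{f>0\}$. The *class* of the architecture is obtained by letting all weights and biases vary freely.

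**Definition 1.** A *padded architecture* may in addition attach a fixed number of zeros to either end of the input of a convolution or pooling operation. A block is *pointwise* if it has kernel size one, no padding and no pooling. A branch is *lean* if it has $O(1)$ channels per layer, kernels of size at most two, feature maps of length at most $T$ before padding, and only $O(1)$ blocks that are not pointwise.

A lean branch of depth $L$ has $O(L)$ parameters.

The comparators in (1.1) are $\overline h_S=h_{S,\lambda_S}$ and two networks $\overline h_V,\overline h_{AR}$. These two clip the input to $[-M,M]^T$, approximate $V$ or $S_{AR}$ to accuracy $\epsilon\in(0,1)$ by the construction of Yarotsky (2017), and apply a threshold. By the proofs of Theorems 4, 5 and 9 in XF, each is a lean unpadded branch of depth $O(\ell)$, where

$$
\ell=\log\{T(1+M)/\epsilon\}.
$$

If the two comparators use different values, take the larger $M$ and the smaller $\epsilon$.

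An *empirical risk minimiser* (ERM) is any member of a class that minimises the number of errors on $N$ independent copies of $(\boldsymbol X,Y)$.

## 3 Representation, oracle inequalities and lower bounds

### 3.1 Exact representation with few parameters

**Theorem 1 (Exact representation by lean branches).** *For each $G\in\{\mathcal R,D^+,D^-,S\}$, there is a padded architecture with one lean branch and an affine head whose class contains $h_{G,\lambda}$ for every $\lambda>0$. Its depth is $O(1)$ for $\mathcal R$ and $D^\pm$, and $O(\log T)$ for $S$.*

The representation holds on all of $\mathbb R^T$. The difficulty is that the coefficients of $C_\tau$ vary with $\tau$, whereas the filters do not. The proof shows that shared filters can multiply an unbounded feature exactly by its own position.

### 3.2 Approximation without clipping the input

For $\epsilon\in(0,1)$, define the bands

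$$
\mathcal B_{G,\lambda}=\{|G-\lambda|\le\epsilon\lambda\}\quad(G=V,\mathcal C),\qquad
\mathcal B_{S_{AR},\lambda}=\{|S_{AR}-\lambda|\le\epsilon\|\boldsymbol X\|_\infty^2\}.
$$

**Theorem 2 (Approximation on the whole space).** *For each $G\in\{V,\mathcal C,S_{AR}\}$, there is a padded architecture with one lean branch of depth $O(\log(T/\epsilon))$ and an affine head with the following property. For every $\lambda>0$, its class contains a classifier equal to $h_{G,\lambda}$ on $\mathbb R^T\setminus\mathcal B_{G,\lambda}$.*

In contrast with Theorems 4 and 5 of XF, neither the architecture nor the guarantee involves a bound on the input.

### 3.3 Oracle bounds for a common CNN class

A *combined rule* $g$ is a Boolean function of rules $h_{G,\lambda_G}$, where $G$ runs over a subset of the seven statistics and the thresholds are arbitrary positive numbers. Let $\mathcal B_g$ be the union of the bands of the rules used. It is empty if $g$ uses only $\mathcal R$, $D^\pm$ and $S$.

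**Theorem 3 (Polylogarithmic oracle bound with padding).** *Let $\epsilon\in(0,1)$.*

*(a) There is a padded architecture, depending only on $T$ and $\epsilon$, with $O(\log(T/\epsilon))$ parameters and VC dimension $O(\log^2(T/\epsilon))$ that has the following property. For every law of $(\boldsymbol X,Y)$, every $N$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ every ERM satisfies*

$$
\operatorname{err}(\widehat h)\le\inf_g\mathbb P\{g(\boldsymbol X)\ne Y\text{ or }\boldsymbol X\in\mathcal B_g\}+c_\star\sqrt{\frac{\log^2(T/\epsilon)+\log(1/\delta)}N},
$$

*where the infimum is over all combined rules.*

*(b) After two branches are added, the class contains $\overline h_S,\overline h_V,\overline h_{AR}$ and has $O(\ell)$ parameters and VC dimension $O(\ell^2)$. With probability at least $1-\delta$, every ERM satisfies*

$$
\operatorname{err}(\widehat h)\le\min_{G\in\{S,V,AR\}}\operatorname{err}(\overline h_G)+c_\star\sqrt{\frac{\ell^2+\log(1/\delta)}N}.
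$$

Part (b) has the same comparators and the same learning rule as (1.1). No weight is frozen, bounded or penalised. Part (a) also covers heterogeneous alternatives, for which a union of rules can be better than any single rule.

**Remark 1.** Li et al. (2024) consider independent standard Gaussian noise with either no change in mean, or a change of size $\Delta$ at $\tau$ with $|\Delta|\sqrt{\tau(T-\tau)}/T>\kappa$. Take $g=h_{\mathcal C,\lambda}$ with $\lambda=\kappa\sqrt T/2$. Each CUSUM contrast has unit variance. All have mean zero under no change, and otherwise the contrast at $\tau$ has mean exceeding $2\lambda$ in absolute value. A union bound therefore makes the first term in (a) at most $T\exp\{-(1-\epsilon)^2T\kappa^2/8\}$. For fixed $\epsilon$, the second term is small once $N\gg\log^2T$, whereas their bound requires $N\gg T\log^2T$.

The penalty in (1.1) can also be reduced within the original family.

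**Theorem 4 (Oracle bound without padding).** *There is an unpadded architecture with an affine head whose class contains $\overline h_V$, $\overline h_{AR}$ and every $h_{S,\lambda}$, and has VC dimension $O(T\log^2T+\ell^2)$. For every law of $(\boldsymbol X,Y)$, with probability at least $1-\delta$ every ERM satisfies*

$$
\operatorname{err}(\widehat h)\le\min_{G\in\{S,V,AR\}}\operatorname{err}(\overline h_G)+c_\star\sqrt{\frac{T\log^2T+\ell^2+\log(1/\delta)}N}.
$$

### 3.4 Lower bounds for unpadded classes

**Theorem 5 (Cost of omitting padding).** *Let $\mathcal H$ be the class of any unpadded architecture, with $W$ parameters and VC dimension $d$. Let $\lambda>0$.*

*(a) For every $\gamma>0$, there is a compactly supported law with $\operatorname{err}(h_{S,\lambda})=0$ and*

$$
\inf_{h\in\mathcal H}\operatorname{err}(h)\ge\frac12-\frac{\min\{51d,2W\}}{T-4}-\gamma .
$$

*In particular, $h_{S,\lambda}\in\mathcal H$ implies $W\ge(T-4)/4$ and $d\ge(T-4)/102$.*

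*(b) For every $N$, there is a compactly supported law for which $h_{S,\lambda}$ is a Bayes classifier and every ERM satisfies*

$$
\mathbb E\operatorname{err}(\widehat h)-\operatorname{err}(h_{S,\lambda})\ge\frac1{4000}\min\Big\{1,\sqrt{T/N}\Big\}.
$$

In (b), the architecture may depend on $N$ and need not contain the slope rule. A small class cannot approximate that rule, and a large class overfits. A Bayes classifier is in particular the best of the three comparators. Hence Theorem 4 is optimal up to a factor $\log T$ whenever $\ell^2\lesssim T\log^2T$, and Theorem 3 is impossible without padding.

**Remark 2.** The class in the proof of Theorem 9 of XF contains every union of $2(T-4)$ open half-spaces in $\mathbb R^T$. Unions of $k$ half-spaces in $\mathbb R^p$, $p\ge4$, have VC dimension $\gtrsim pk\log k$ (Csikós et al., 2018, Theorem 1). This fact and Lemma S.6 give the first row of the table. The quadratic cost in (1.1) therefore cannot be removed by a sharper analysis of the same class.

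## 4 Conclusion

For CNNs trained by ERM, the sample size needed to compete with the classical detectors under every distribution is polylogarithmic in $T$ with padding. Without padding it is linear in $T$ up to logarithmic factors.

Several questions remain. A factor $\log T$ separates the risk bounds in Theorems 4 and 5, and we do not know whether $\log^2T$ is the smallest possible order in Theorem 3. The padded construction attaches $T-1$ zeros before a bounded number of pooling layers, so it does not cover networks that pad only short convolutions. The lower bound concerns worst-case laws, and particular time series models may be easier. Finally, as in (1.1), the results concern exact ERM. We have not studied gradient training or optimised the constants for short windows.

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* 27, 384–392.

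Andersen, T. G., T. Bollerslev, F. X. Diebold and P. Labys (2003). Modeling and forecasting realized volatility. *Econometrica* 71, 579–625.

Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20(63), 1–17.

Bartlett, P. L., V. Maiorov and R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 2159–2173.

Csikós, M., A. Kupavskii and N. H. Mustafa (2018). Optimal bounds on the VC-dimension. arXiv:1807.07924.

Devroye, L. and G. Lugosi (1995). Lower bounds in pattern recognition and learning. *Pattern Recognit.* 28, 1011–1018.

Fearnhead, P., R. Maidstone and A. Letchford (2019). Detecting changes in slope with an $L_0$ penalty. *J. Comput. Graph. Statist.* 28, 265–275.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 131–148.

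Han, Z., B. Liu, S.-B. Lin and D.-X. Zhou (2023). Deep convolutional neural networks with zero-padding: feature extraction and learning. arXiv:2307.16203.

Islam, M. A., S. Jia and N. D. B. Bruce (2020). How much position information do convolutional neural networks encode? arXiv:2001.08248.

Kayhan, O. S. and J. C. van Gemert (2020). On translation invariance in CNNs: convolutional layers can exploit absolute spatial location. arXiv:2003.07064.

Li, J., P. Fearnhead, P. Fryzlewicz and T. Wang (2024). Automatic change-point detection in time series via deep learning. *J. R. Stat. Soc. B* 86, 273–285.

Magdon-Ismail, M., A. F. Atiya, A. Pratap and Y. S. Abu-Mostafa (2004). On the maximum drawdown of a Brownian motion. *J. Appl. Probab.* 41, 147–161.

Phillips, P. C. B., S. Shi and J. Yu (2015). Testing for multiple bubbles: historical episodes of exuberance and collapse in the S&P 500. *Int. Econ. Rev.* 56, 1043–1078.

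Shalev-Shwartz, S. and S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.

Xu, C. and P. Fryzlewicz (2026). A convolutional framework for detecting event-driven dynamics in energy price series. arXiv:2609.00402.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Netw.* 94, 103–114.

---

# Supplementary material

## S.1 Proof of Theorem 1 (exact representation)

Call a sequence $\xi_t(\boldsymbol X)$ *available* at a layer if it is an affine function of the channels at position $t$, with coefficients independent of $t$ and $\boldsymbol X$. A pointwise block can make $\sigma(\xi_t)$ available and can retain $\xi_t=\sigma(\xi_t)-\sigma(-\xi_t)$. Only $O(1)$ sequences are ever held at once, so all blocks below have $O(1)$ channels.

**Lemma S.1.** *Given $O(1)$ available sequences of length $T$, two padded blocks retain them and make their forward sums $\sum_{s\le t}\xi_s$ available. The same holds for backward sums.*

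*Proof.* The first block forms $\sigma(\pm\xi_t)$ for every sequence, attaches $T-1$ zeros on the left, and averages with window $T$ and stride one. Then $P_t=\sum_{s\le t}\xi_s$ is a linear function of the channels. The second block has kernel size two and one zero on the left. It outputs $\sigma(\pm P_t)$ and $\sigma(\pm(P_t-P_{t-1}))$, where $P_0=0$. For backward sums, pad on the right. ∎

Adding the forward and backward sums of $|X_t|$ and subtracting $|X_t|$ gives $\|\boldsymbol X\|_1$ at every position. Thus, for any constant $a>0$, $O(1)$ blocks make $A=\|\boldsymbol X\|_1+a$ and its forward sum $tA$ available.

The next lemma is a homogeneous form of the bit extraction method of Bartlett et al. (1998).

**Lemma S.2.** *Suppose that $A$, $tA$ and $\xi_t$ are available, and that $|\xi_t|\le KA$ for a number $K$ independent of $\boldsymbol X$ and $t$. For any polynomial $P$ of degree $O(1)$, a further $O(\log T)$ pointwise blocks make $P(t)\xi_t$ available.*

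*Proof.* Write $t=\sum_{j=0}^Jb_j2^j$ with $b_j\in\{0,1\}$ and $J=\lfloor\log_2T\rfloor$. Let $t_j=\sum_{i\le j}b_i2^i$, so that $t_J=t$. Since $t_j$ is an integer and $|\xi_t|\le KA$,

$$
\begin{aligned}
b_jA&=\sigma\{t_jA-(2^j-1)A\}-\sigma\{t_jA-2^jA\},\\
t_{j-1}A&=t_jA-2^jb_jA,\\
b_j\xi_t&=\sigma\{\xi_t-K(A-b_jA)\}-\sigma\{-\xi_t-K(A-b_jA)\}.
\end{aligned}
$$

Apply these identities for $j=J,\dots,0$, using two blocks for each $j$, and accumulate $\sum_j2^jb_j\xi_t=t\xi_t$. As $|t\xi_t|\le TKA$, the construction can be repeated for higher powers of $t$. ∎

**Slope change.** Take $a=1$. Lemma S.1 provides $F_t$, $\bar F_t$, $\sum_{s\le t}F_s$ and $\sum_{s\ge t}\bar F_s$. These sequences and the constant $1$ are bounded in absolute value by $TA$, and

$$
U_t=\frac{t+1}2F_t-\sum_{s\le t}F_s,\qquad \bar U_t=\sum_{s\ge t}\bar F_s-\frac{T-t+1}2\bar F_t .
$$

By Lemma S.2, $O(\log T)$ pointwise blocks therefore provide

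$$
g_t=|\omega(T-t)U_t-\omega(t)\bar U_t|-\lambda\,\omega(t)\,\omega(T-t)-T^4\sigma(3A-tA).
$$

For $t\in\mathcal I$, we have $g_t>0$ exactly when $|C_t|>\lambda$. For $t\le2$, the first term is at most $T^4A$, so $g_t\le0$. For $t\ge T-1$, both $\omega(T-t)$ and $\bar U_t$ vanish, so $g_t=0$. Hence $\mathbb I\{\max_tg_t>0\}=h_{S,\lambda}$.

**Drawup and drawdown.** Form the four nonnegative channels

$$
A-X_t,\qquad A,\qquad\sum_{s\le t}\sigma(X_s),\qquad\sum_{s\le t}\sigma(-X_s).
$$

Attach $T-1$ zeros on the left and take maxima with window $T$ and stride one. The first channel becomes $A-\min_{s\le t}X_s$. The other three are nondecreasing in $t$, so they are unchanged. Differencing the last two, as in Lemma S.1, recovers $X_t$. Global maximum pooling now gives $\max_t(X_t-\min_{s\le t}X_s)=\sigma(D^+)$, which exceeds $\lambda>0$ exactly when $D^+$ does. For $D^-$, replace $\boldsymbol X$ by $-\boldsymbol X$.

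**Range.** As in Theorem 1 of XF, add the global maxima of the local outputs $X_t$ and $-X_t$. ∎

## S.2 Proof of Theorem 2 (quadratic and CUSUM statistics)

Let $J$ be the least integer with $4^J>2T^3/\epsilon$. For $R>0$ and $|u|\le R$, define

$$
y_0=|u|,\qquad y_{j+1}=2y_j-4\sigma(y_j-R/2),\qquad Q(u,R)=y_0-\sum_{j=1}^J4^{-j}y_j .
$$

Yarotsky (2017, proof of Proposition 2) shows that $|Q(u,1)-u^2|\le4^{-J-1}$ for $|u|\le1$. Since $Q(u,R)=RQ(u/R,1)$,

$$
|RQ(u,R)-u^2|\le4^{-J-1}R^2,\qquad Q(0,R)=0.\tag{S.1}
$$

If $u$ and $R$ are available, then $O(J)$ pointwise blocks make $Q(u,R)$ available. This remains true when $R$ depends on the data.

**Realised volatility.** Take the constant $R=2\sqrt\lambda$, put $u_t=\min\{|r_t|,R\}$, and use the score $f=\sum_{t<T}RQ(u_t,R)-\lambda$. By (S.1), $f$ is within $\epsilon\lambda$ of $\sum_tu_t^2-\lambda$. Either $\sum_tu_t^2=V$, or both quantities are at least $4\lambda$. In each case the decision is correct outside the band.

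**CUSUM.** Lemmas S.1 and S.2 provide $Z_t=(T-t)F_t-t\bar F_t$ and $\theta_t=\lambda^2Tt(T-t)$. Take the constant $R=\lambda T^{3/2}$, put $u_t=\min\{|Z_t|,R\}$, and let

$$
f=\max_{t\le T}\{RQ(u_t,R)-\theta_t\}.
$$

The term with $t=T$ is zero. For $t<T$, we have $\lambda^2\le\theta_t\le R^2/4$, and the error in (S.1) is at most $\epsilon\theta_t$. If $\mathcal C>(1+\epsilon)\lambda$, then $u_t^2>(1+\epsilon)\theta_t$ for some $t<T$, so $f>0$. If $\mathcal C<(1-\epsilon)\lambda$, then $u_t^2<(1-\epsilon)\theta_t$ for all $t<T$, so $f\le0$.

**Autoregressive statistic.** Take $A=\|\boldsymbol X\|_1+\sqrt\lambda$, which bounds $|X_t|$, $|r_t|$ and $\sqrt\lambda$. One unpadded block with kernel size two makes $X_t$, $X_{t+1}$ and $A$ available for $t<T$. Use the score

$$
f=\sum_{t<T}\Big[\frac{Q(X_{t+1},A)-Q(X_t,A)-Q(r_t,A)}2-\frac{Q(\sqrt\lambda,A)}{T-1}\Big].
$$

Since $2X_tr_t=X_{t+1}^2-X_t^2-r_t^2$, (S.1) gives

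$$
|Af-(S_{AR}-\lambda)|\le2T4^{-J-1}A^2\le T4^{-J}(T^2\|\boldsymbol X\|_\infty^2+\lambda).
$$

Put $\Delta=|S_{AR}-\lambda|$. We always have $\lambda\le\Delta+2T\|\boldsymbol X\|_\infty^2$, and outside the band $\|\boldsymbol X\|_\infty^2<\Delta/\epsilon$. The right side is then at most $T(T+1)^24^{-J}\Delta/\epsilon<\Delta$. Thus $f$ has the sign of $S_{AR}-\lambda$. ∎

## S.3 Proof of Theorem 3 (oracle bound with padding)

We use two published facts.

- **(F1)** For a class $\mathcal H$ of VC dimension $d\ge1$, with probability at least $1-\delta$ every ERM has error at most $\inf_{h\in\mathcal H}\operatorname{err}(h)+O(\sqrt{\{d+\log(1/\delta)\}/N})$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8).
- **(F2)** If $p\ge v$, then $p$ polynomials of degree at most $r\ge1$ in $v$ variables produce at most $2(2epr/v)^v$ patterns of the indicators $\mathbb I\{\cdot>0\}$ (Bartlett et al., 1998, Lemma 1). Consequently, $(4epr)^v$ is a bound for all $p\ge1$.

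**The class.** Take the seven branches of Theorems 1 and 2, with scores $f_G$. Use a head with hidden widths $14$ and $128$. For $\phi:\{0,1\}^7\to\{0,1\}$ and $k>0$, this head can compute $y_G=\sigma(kf_G)-\sigma(kf_G-1)$ and then

$$
\sum_{a:\phi(a)=1}\sigma\Big(1-\sum_G|y_G-a_G|\Big)-\frac12 .
$$

Here $|y_G-a_G|$ is affine in $y_G\in[0,1]$. For each fixed input and all large $k$, we have $y_G=\mathbb I\{f_G>0\}$. Bounded convergence therefore gives, for every combined rule $g$,

$$
\inf_{h\in\mathcal H}\operatorname{err}(h)\le\mathbb P\{g(\boldsymbol X)\ne Y\text{ or }\boldsymbol X\in\mathcal B_g\}.\tag{S.2}
$$

For (b), add the branches of $\overline h_V$ and $\overline h_{AR}$. The head contains the affine functions, so all three comparators belong to the class.

**The VC dimension.** We combine the layerwise partition argument of Bartlett et al. (1998, 2019) with the enumeration of activation patterns in Goldberg and Jerrum (1995). Fix $n$ inputs, let $W$ be the number of parameters, and put $\Lambda=\log(nTW)$. We successively partition the parameter space of each branch so that, on each cell, every entry computed so far for these inputs is a polynomial in the parameters. All degrees are at most $W$. At each step, let $v$ count the parameters of the branch up to and including that step.

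*(i) An arbitrary block.* Refine each cell by the signs of the at most $nTW$ preactivations. Refine again by the signs of the at most $nT^2W$ differences between activated entries of the same channel. This fixes every ReLU and every pooled maximum. By (F2), the number of cells grows by a factor $\exp\{O(v\Lambda)\}$. The same bound applies to the local output layer followed by global pooling.

*(ii) A run of pointwise blocks with $u$ channels in total.* Fix a cell, an input and a position. Each preactivation in the run equals one of at most $2^u$ polynomials, obtained by declaring the earlier units of the run at that position active or inactive. The signs of all these candidates, at most $nTu2^u$ in number, determine every activation by induction along the run. The whole run therefore costs a factor $\exp\{O(v(u+\Lambda))\}$.

A lean branch needs $O(1)$ steps of each kind, and $u\le v$. A lean branch with $v$ parameters thus has at most

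$$
\exp\{O(v^2+v\Lambda)\}\tag{S.3}
$$

cells. Take the product of the partitions of the $O(1)$ branches. Each head layer, including the sign of the score, costs a further factor $\exp\{O(W\Lambda)\}$. If the $n$ inputs are shattered, it follows that

$$
n\lesssim W^2+W\log(nTW),\qquad\text{and hence}\qquad n\lesssim W^2+W\log T .
$$

In (a), $W=O(\log(T/\epsilon))$, and in (b), $W=O(\ell)$. This proves the VC bounds. The risk bounds follow from (F1), together with (S.2) in part (a). ∎

## S.4 Proof of Theorem 4 (oracle bound without padding)

**The class.** Choose $q=2^k$ with $q\le T/\log_2T<2q$. For $0\le l\le k$, write $T=n_l2^l+\rho_l$ with $0\le\rho_l<2^l$. Then $m=n_k$ satisfies $2\le m\le2\log_2T$. For $1\le j\le n_l$ and $0\le r\le2^l+\rho_l$, define the pair of moments

$$
\Sigma_l(j,r)=\sum_{i=1}^r(1,i)\,X_{(j-1)2^l+i}\in\mathbb R^2 .
$$

The pair for a concatenation of intervals is a linear function of the pairs for its parts, with coefficients depending only on their lengths.

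We claim that, for any two prescribed lengths $r,r'\le2^l+\rho_l$, the sequences $\Sigma_l(j,2^l)$, $\Sigma_l(j,r)$ and $\Sigma_l(j,r')$ can be made available by $l$ unpadded blocks with twelve channels and output length $n_l$. For $l=0$, their components are $X_j$ or zero.

For the induction step, use kernel size $\kappa=2$ if $n_l$ is even and $\kappa=3$ otherwise. Then pool with window one and stride two. The output has length $n_{l+1}$, and its position $j$ sees input positions $2j-1,\dots,2j+\kappa-2$. Moreover,

$$
2^{l+1}+\rho_{l+1}=\kappa2^l+\rho_l .
$$

Every admissible length at level $l+1$ therefore has the form $r=i2^l+\tilde r$ with $0\le i<\kappa$ and $0\le\tilde r\le2^l+\rho_l$. Hence $\Sigma_{l+1}(j,r)$ is a linear function of $\Sigma_l(2j-1+h,2^l)$, $0\le h<i$, and $\Sigma_l(2j-1+i,\tilde r)$, with coefficients independent of $j$. The same holds for $r'$, and $\Sigma_{l+1}(j,2^{l+1})$ needs only two pairs of length $2^l$. Storing positive and negative parts proves the claim.

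Use one branch for each $r\in\{1,\dots,q+\rho_k\}$, with $r'=q+\rho_k$. For $\tau=(j-1)q+r$ and $j\le m$, the moments over $[1,\tau]$ and over $[1,T]$ are linear functions of the feature map at level $k$. So is $C_\tau$, when $\tau\in\mathcal I$. A last block with kernel size $m$ and $2m$ channels computes $\sigma(\pm C_\tau-\lambda)$ for these $\tau$, with unused channels set to zero. One local output adds them.

Every $\tau\in\mathcal I$ occurs in some branch. The sum of the branch outputs is therefore positive exactly when $S>\lambda$. Finally, add the branches of $\overline h_V$ and $\overline h_{AR}$.

**The VC dimension.** There are at most $2q=O(T/\log T)$ slope branches, each with $O(k+m^2)=O(\log^2T)$ parameters. Thus $W=O(T\log T+\ell)$. By step (i) of Section S.3, the logarithm of the number of cells for one slope branch is

$$
O\Big\{\Lambda\Big(\sum_{l\le k}l+m^2\Big)\Big\}=O(\Lambda\log^2T).
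$$

The two remaining branches obey (S.3), and the head contributes $O(W\Lambda)$. A shattered set of size $n$ therefore satisfies

$$
n\lesssim(T\log T+\ell)\log(nTW)+\ell^2 .
$$

Hence $n\lesssim T\log^2T+\ell^2$, and (F1) completes the proof. ∎

## S.5 Proof of Theorem 5 (lower bounds)

Write $\boldsymbol X=(u,z,v)$, with endpoints $u,v$ and interior $z\in\mathbb R^{T-2}$. We show that an unpadded network passes only $O(d)$ real numbers from the interior to the units that see the endpoints, whereas the slope rule needs order $T$. Counting real-valued messages in this way goes back to Abelson (1980).

Put $e_b=\sum_{l=1}^{L_b}(C_{b,l}-1)$. Let $\mu_b=m_b$ if the last block of branch $b$ has at least two channels and output length at least two. Otherwise let $\mu_b=0$.

### S.5.1 Architecture and VC dimension

**Lemma S.3.** *We have $B\le d$, $\sum_b\mu_b\le d$ and $\sum_be_b\le2d$.*

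*Proof.* Use inputs $(x,0,\dots,0)$ with $x$ a positive integer. Use filters supported at their first offset, nonpositive convolutional biases, and zero biases in the local outputs. Every entry of a feature map except the first is then zero. Pooling multiplies the first entry by a positive constant, which the next layer can undo. Thus branch $b$ can imitate any ReLU network of the scalar $x$ with widths $C_{b,l}$ and nonpositive biases.

The functions $\sigma(x-i)$, $0\le i<n$, span all functions on $\{1,\dots,n\}$. Each branch can supply one of them to the head, so $B\le d$.

If $\mu_b>0$, let the last block compute $\sigma(x)$ and $\sigma(x-1)$. The local output $(1-i)\sigma(x)+i\sigma(x-1)$ equals $x-i$ at the first position and zero elsewhere, so its global maximum is $\sigma(x-i)$. The branch thus supplies $\mu_b$ of these functions, and $\sum_b\mu_b\le d$.

For the last claim, put $o_b=\sum_{b'<b}(e_{b'}+1)$. To each branch with $e_b\ge2$, assign the group of points $o_b+2,\dots,o_b+e_b$, with arbitrary labels in $\{0,1\}$. Give the auxiliary point $o_b+e_b+1$ the label zero. Start from the state $y=x-o_b$ and the counter $k=e_b+1$. A block with $p$ channels can replace $y$ by

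$$
\sigma(y)+\sum_{i=k-p+1}^{k-1}\theta_i\sigma(y-i).
$$

This map sends nonpositive numbers to zero and fixes $0,1,\dots,k-p+1$. Choose the $\theta_i$ successively so that it sends $k-p+2,\dots,k$ to their labels, and decrease $k$ by $p-1$. The counter ends at $1$, so labels already assigned are preserved.

The resulting output $g_b$ equals the labels on its own group and vanishes on earlier groups. It is nonpositive on later groups. Indeed, the first map with $p\ge2$ is affine on $[e_b,\infty)$, nonnegative at $e_b$ and zero at $e_b+1$.

Choose positive coefficients $\gamma_b$ successively, each sufficiently large. Then $\mathbb I\{\sum_b\gamma_bg_b>0\}$ reproduces all the labels. Hence $d\ge\sum_be_b-B$, and $B\le d$ gives the claim. ∎

### S.5.2 Information carried from the interior

**Lemma S.4.** *There are integers $D_0\le\min\{51d,2W\}$ and $K$, depending only on the architecture, such that the following hold for every choice of weights.*

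1. *The score $f(u,z,v)$ depends on $z$ only through a vector $\psi(z)\in\mathbb R^{D_0}$.*
2. *The map $\psi$ is affine on each member of a Borel partition with at most $K$ members.*
3. *The restriction of $\mathbb I\{f>0\}$ to any line has at most $K$ discontinuities.*

*Proof.* Call the first and last entries of a feature map *outer*, and the others *inner*. Without padding, only the first window of a convolution or pooling operation contains the first entry. Likewise, only the last window can contain the last entry. By induction, inner entries depend only on $z$.

Each outer output of an operation is determined by the outer inputs and one function of $z$. That function is the weighted sum, or the maximum, of the inner entries in its window. An empty maximum can be taken as zero because the pooled entries are nonnegative. We record these functions as coordinates of $\psi$.

A block with $p$ output channels costs at most $4p$ coordinates, and it costs none if its input has length one. Global pooling costs at most $2m_b$. Each channel has at least two parameters, so this choice of $\psi$ has at most $2W$ coordinates.

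For the bound $51d$, we make two savings. First, global pooling costs nothing when the final length is one. When the last block has one channel, the maximum, minimum and sum of its inner entries suffice. Global pooling therefore costs at most $2\mu_b+3$.

Second, call a block *thin* if it has one input channel, one output channel and output length at least two. Along a run of thin blocks, each of the two outer entries evolves separately. It does so by maps $y\mapsto ay+\beta(z)$ and $y\mapsto\max\{y,\beta(z)\}$, with $a$ independent of $z$. By induction, every composition of such maps has the form

$$
y\mapsto\min\big[\max\{ay+\beta_0(z),\beta_1(z)\},\beta_2(z)\big],\qquad\beta_1\le\beta_2,
$$

where either bound may be absent. Indeed, a nonconstant affine map transforms the bounds and possibly exchanges them, a constant map needs no bounds, and a maximum with $\beta$ replaces each bound by its maximum with $\beta$. A whole run therefore costs at most six coordinates.

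The blocks of branch $b$ now cost the following.

- Blocks with at least two output channels number at most $e_b$ and have at most $2e_b$ channels in total. They cost at most $8e_b$.
- Blocks with one output channel and several input channels number at most $e_b$. They cost at most $4e_b$.
- Each maximal thin run except the last is followed by a block with at least two output channels. The runs cost at most $6(e_b+1)$.
- The only other block with a cost is one at which the length falls to one. It costs at most $4$.

By Lemma S.3, the total is at most $\sum_b(18e_b+13+2\mu_b)\le51d$. Use whichever of the two constructions has the smaller bound.

Finally, $\psi$ and $f$ are computed by affine operations and by pairwise maxima and minima whose number is bounded in terms of the architecture. Fixing the outcomes of these comparisons gives a bounded number of convex sets on which the functions are affine. This proves the last two assertions. ∎

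### S.5.3 Independence of the slope contrasts

**Lemma S.5.** *The linear map $z\mapsto(C_\tau(0,z,0))_{\tau\in\mathcal I}$ is onto $\mathbb R^{T-4}$.*

*Proof.* The contrasts vanish on linear trends, and subtracting a trend makes both endpoints zero. It is therefore enough to prove surjectivity with unrestricted endpoints.

For $k\ge3$, take $X_t=t^k-(t-1)^k$. Let $H$ be the polynomial with $H(s)=\sum_{t=1}^st^k-s^k/2$ at nonnegative integers, so that $H(s)=s^{k+1}/(k+1)+$ terms of degree at most $k-1$. Summation by parts shows that the least squares slope on $\{a+1,\dots,b\}$ is

$$
\beta(a,b)=\frac{\tfrac12(b-a)(a^k+b^k)-H(b)+H(a)}{\omega(b-a)} .
$$

This expression is symmetric in $a$ and $b$. Its numerator vanishes at $b=a$ and $b=a\pm1$, so it is a polynomial in $b$. Dividing the leading terms gives

$$
\beta(a,b)=\frac{6(k-1)}{k+1}\,b^{k-2}+\frac{12(k-2)}{k+1}\,a\,b^{k-3}+\text{lower powers of }b .
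$$

Hence $C_\tau=\beta(0,\tau)-\beta(T,\tau)$ is a polynomial in $\tau$ of degree exactly $k-3$. The choices $k=3,\dots,T-2$ give degrees $0,\dots,T-5$. These polynomials span all functions on the $T-4$ points of $\mathcal I$. ∎

### S.5.4 Proof of part (a)

**The law.** Let $n=T-4$. The coefficients of $(u,v)$ in $C_\tau$ form the vector

$$
a_\tau=-\Big(\frac6{\tau(\tau+1)},\ \frac6{(T-\tau)(T-\tau+1)}\Big).
$$

The ratio of its coordinates is strictly monotone in $\tau$. Thus, for some $\kappa\in(0,1)$, the unit vectors $\nu_\tau=a_\tau/|a_\tau|$ satisfy $0<\langle\nu_\tau,\nu_j\rangle\le\kappa$ whenever $\tau\ne j$. By Lemma S.5, there is an affine map $c\mapsto z(c)$ on $\mathbb R^{\mathcal I}$ such that

$$
C_\tau(u,z(c),v)=\lambda+|a_\tau|\{\langle\nu_\tau,(u,v)\rangle-c_\tau\},\qquad\tau\in\mathcal I .
$$

Set $\beta=\lambda/\max_\tau|a_\tau|$, fix $\alpha\in(\kappa\beta,\beta)$, and let $0<\eta<\alpha-\kappa\beta$. Draw $c$ uniformly from $\Omega=[\alpha,\beta]^{\mathcal I}$, $j$ uniformly from $\mathcal I$, and $Y$ uniformly from $\{0,1\}$, all independently. For $y\in\{0,1\}$, let $\boldsymbol X^y$ have interior $z(c)$ and endpoints

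$$
(u,v)=\{c_j+(2y-1)\eta\}\nu_j .
$$

Put $\boldsymbol X=\boldsymbol X^Y$.

For $\tau\ne j$, we have $0\le\langle\nu_\tau,(u,v)\rangle\le\kappa(\beta+\eta)<\alpha$, so $0\le C_\tau<\lambda$. Also $C_j=\lambda+(2Y-1)\eta|a_j|\ge0$. Therefore $h_{S,\lambda}(\boldsymbol X)=Y$.

**The error of a network.** Fix $h\in\mathcal H$. Since $Y$ is independent of $(c,j)$,

$$
\operatorname{err}(h)\ge\tfrac12\big[1-\mathbb P\{h(\boldsymbol X^0)\ne h(\boldsymbol X^1)\}\big].\tag{S.4}
$$

Lemma S.4 partitions $\Omega$ into at most $K$ Borel sets $E$ on which $c\mapsto\psi(z(c))$ is affine. For one such set, let $\Pi$ be the orthogonal projection onto the kernel of the linear part of this map. Then $\sum_j(1-\Pi_{jj})\le D_0$. Hence at most $2D_0$ indices satisfy $\Pi_{jj}<1/2$. Call these indices exceptional for $E$.

For any other index $j$, let $w$ be the $j$th column of $\Pi$ normalised to unit length. Its $j$th coordinate is $\sqrt{\Pi_{jj}}\ge1/2$. On the intersection of $E$ with a line parallel to $w$, the vector $\psi(z(c))$ is constant. The function giving the value of $h$ at interior $z(c)$ and endpoints $s\nu_j$ is therefore the same function of $s$ throughout this intersection. It has at most $K$ discontinuities.

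The event $h(\boldsymbol X^0)\ne h(\boldsymbol X^1)$ requires $c_j$ to lie within $\eta$ of one of these discontinuities. It thus occupies length at most $4K\eta$ in the intersection. By Fubini's theorem, its volume within $E$ is at most $4K\eta(\operatorname{diam}\Omega)^{n-1}$. Summing over $E$ and adding the probability of an exceptional index gives

$$
\mathbb P\{h(\boldsymbol X^0)\ne h(\boldsymbol X^1)\}\le\frac{2D_0}n+\frac{4K^2\eta(\operatorname{diam}\Omega)^{n-1}}{\operatorname{vol}\Omega}.
$$

The last term does not depend on the weights. Choose $\eta$ so that it is at most $2\gamma$, and apply (S.4). The bounds on $W$ and $d$ when $h_{S,\lambda}\in\mathcal H$ follow by letting $\gamma\to0$. ∎

### S.5.5 Proof of part (b)

The last lemma is the classical argument with noisy labels on a shattered set (Devroye and Lugosi, 1995). We include a proof because the Bayes classifier must be prescribed in advance.

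**Lemma S.6.** *Let $\mathcal H$ have VC dimension $d\ge1$, and let $h_0$ be any classifier. For every $N$, there is a finitely supported law with Bayes classifier $h_0$ under which every ERM has expected excess risk at least $\min\{1,\sqrt{d/N}\}/120$.*

*Proof.* Let $k=\min\{d,N\}$ and $\zeta=\sqrt{k/N}/20$. Draw $\boldsymbol X$ uniformly from $k$ shattered points. Given $\boldsymbol X$, let $Y=h_0(\boldsymbol X)$ with probability $1/2+\zeta$. Because the points are shattered, every ERM follows any strict majority of the sampled labels at a point. Each disagreement with $h_0$ adds $2\zeta/k$ to the risk.

Suppose a given point is sampled $\nu\ge1$ times. With fair labels, a strict majority opposes $h_0$ with probability at least $1/4$. The Kullback–Leibler divergence of one actual label from a fair label is at most $4\zeta^2$. By Pinsker's inequality, the actual probability is therefore at least $1/4-\zeta\sqrt{2\nu}$. Averaging over $\nu\sim\operatorname{Bin}(N,1/k)$ gives at least

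$$
\frac{1-e^{-1}}4-\zeta\sqrt{2N/k}=\frac{1-e^{-1}}4-\frac{\sqrt2}{20}>\frac1{12}.
$$

The expected excess risk is thus at least $\zeta/6$. ∎

If $d\le(T-4)/204$, part (a) with $\gamma=1/20$ gives a law under which every member of $\mathcal H$ has excess risk at least $1/5$. Otherwise $d>T/1020$, because $T\ge5$. Lemma S.6 with $h_0=h_{S,\lambda}$ then proves the claim, since $120\sqrt{1020}<4000$. ∎
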